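# The Optimal Exponent of High-Confidence Hamming Compressed Sensing with Monotone Decoders Is 2 − 3/(n+1) for n ≥ 5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamming compressed sensing (HCS) estimates each coordinate of a unit vector in $\mathbb R^n$ by a monotone function of one Hamming distance. It reaches accuracy $1/k$ with failure probability $\eta$ from $O(k^2\log(n/\eta))$ Gaussian 1-bit measurements. We determine how far the exponent 2 can be lowered when the sensing matrix, the reference codewords and the monotone functions are all free. For every fixed $n\ge5$ and $\eta\le k^{-4}$, the least number of non-adaptive, undithered sign measurements is $k^{2-3/(n+1)+o(1)}$. The upper bound holds for all signals simultaneously and improves on the exponent $2-2/n$ of optimal uniform tessellations. The lower bound applies even to one coordinate, and it rules out any dimension-free exponent below 2. Two examples show that the exponent falls to 1 if the distance may be weighted or if $\eta$ is held fixed.

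## I. Introduction

A digital receiver that stores only the signs of linear measurements needs very little hardware. It is natural to want an equally simple decoder, and few operations are simpler than counting the disagreements between two bit strings. This paper determines how many measurements such a decoder needs at high resolution.

### A. 1-bit compressed sensing

In 1-bit compressed sensing [2], a unit vector $x\in\mathbb R^n$ is observed through $y=\operatorname{sign}(\Phi x)$, where $\Phi\in\mathbb R^{m\times n}$. In fixed dimension, the best possible error decays like $1/m$ up to logarithms [3], and binary iterative hard thresholding attains this rate [4]. Recent work gives nearly matching bounds for approximately sparse signals under random matrices [5]. All these results allow the decoder to process the bits jointly.

### B. Decoding from Hamming distances

Zhou and Tao [1] proposed a much simpler decoder. For a Gaussian row $\phi$, the signs of $\langle\phi,x\rangle$ and $\phi_i$ differ with probability $\arccos(x_i)/\pi$ [6]. HCS therefore computes the Hamming distance from $y$ to the signs of the $i$th column of $\Phi$. A Kullback–Leibler nearest neighbor rule, which is monotone in this distance, then selects one of $k$ intervals for $x_i$. Hoeffding's inequality gives accuracy $O(1/k)$ from $O(k^2\log(n/\eta))$ rows.

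The closest earlier result is due to Bilyk and Lacey [7], who build on Beck's discrepancy theory [8]. They showed that $k^{2-2/n}$ hyperplanes are necessary, and up to logarithms sufficient, for normalized Hamming distance to approximate normalized geodesic distance within $1/k$ on the whole sphere. Their construction improves HCS in fixed dimension. Their lower bound does not apply to it, because a decoder needs only $n$ distances and may calibrate each of them freely.

Other related lower bounds also fix the output function. Shevchenko et al. [9] treat arbitrary matrices with linear decoders and Gaussian signals. Sharp rates for sums of half-space indicators concern the worst target in a prescribed class; see [10] and its references.

### C. Limits of Hamming compressed sensing

We consider all decoders of the form

$$\hat x_i=f_i\big(d_H(y,c_i)\big),\qquad i=1,\dots,n,\tag{1}$$

where $c_i\in\{\pm1\}^m$, $d_H$ is the unnormalized Hamming distance, and $f_i$ is monotone. For fixed $n\ge5$, put

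$$\alpha=2-\frac3{n+1}.$$

Our results are as follows.

1. A single matrix with $O_n(k^\alpha\log^4k)$ rows gives accuracy $1/k$ for every unit vector (Theorem 1).
2. Every scheme (1), deterministic or random, with failure probability at most $k^{-4}$ needs $k^{\alpha-o(1)}$ rows (Theorem 2). Gaussian HCS reaches this confidence at logarithmic cost. Its exponent 2 is therefore the best one valid in all dimensions (Corollary 1).
3. The lower bound needs both unit weights and high confidence. Weighted distances allow $O(n^2k\log n)$ rows, and a fixed failure probability allows $O_{n,\eta}(k\log^2k)$ rows (Propositions 2 and 3).

Section II rewrites the problem in terms of half-spaces. Section III constructs the matrix, Section IV proves the lower bound, and Section V gives the two examples.

## II. Half-space Counts

### A. Model

We set $\operatorname{sign}(0)=1$ and $d=n-1\ge4$, and we assume that $k$ is large. Constants $C$ may depend on $d$.

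**Definition 1 (Hamming scheme).** A scheme consists of $\Phi$, the codewords $c_i$ and the monotone functions $f_i$ in (1). These may be random, independently of $x$. The scheme has *accuracy* $1/k$ and *failure probability* $\eta$ if $\Pr(\|\hat x-x\|_\infty>1/k)\le\eta$ for each unit vector $x$. It is *uniform* if it is deterministic and never fails.

Recovering a quantization into intervals of length $O(1/k)$ implies accuracy $O(1/k)$. Working with accuracy avoids the dependence in [1, Corollary 2] on the distance from $x_i$ to an interval boundary.

For $x_1\ne0$, put $z=(x_2,\dots,x_n)/x_1\in\mathbb R^d$ and $r=|z|$. Then

$$|x_1|=s(z):=(1+r^2)^{-1/2},\qquad |ds/dr|=rs^3.\tag{2}$$

Measurements become affine half-spaces in $z$, and the task is to read the radius from a count of half-spaces.

Let $\omega$ be the uniform probability measure on $S^{d-1}$. Radial projection of the facets of a cube divides this sphere into $2d$ patches, each disjoint from its antipode. Each patch has a smooth chart $\psi$, defined on $Q=[0,1]^{d-1}$, in which $\omega$ becomes $(2d)^{-1}dv$. To obtain it, apply successive conditional distribution functions [11] to the smooth positive density that $\omega$ induces on the facet.

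### B. Reduction

**Lemma 1 (From counts to schemes).** Take $u_j\in S^{d-1}$ and $t_j>0$ for $j\le m_0$, and let $N(z)=\#\{j:\langle u_j,z\rangle>t_j\}$. Suppose that a non-increasing function $F:[0,\infty)\to[0,1]$ satisfies

$$|F(N(z))-s(z)|\le1/k\tag{3}$$

for all $|z|\le k$, whether or not ties are counted. Then there is a uniform scheme with accuracy $2/k$ and at most $6nm_0$ rows. If the construction is random and (3) fails with probability at most $\eta/n$ at each fixed $z$, the scheme has failure probability $\eta$.

*Proof.* For the first coordinate, use the rows $(t_j,-u_j)$, together with $m_0+1$ copies of $(1,0,\dots,0)$, and the all-ones codeword. The distance is $N(z)$ if $x_1>0$. It is $2m_0+1-N(z)$, with ties counted, if $x_1<0$. Define $f_1(h)=F(h)$ for $h\le m_0$, and $f_1(h)=-F(2m_0+1-h)$ otherwise. This function is monotone, and its error is at most $1/k$ when $|z|\le k$.

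The count is non-decreasing along rays. If $|z|>k$ or $x_1=0$, condition (3) at radius $k$ on the same ray therefore bounds the error by $2/k$.

Build one such block for each coordinate and write every row twice. Give $c_i$ the bits $(1,1)$ on the pairs in block $i$ and $(1,-1)$ on all other pairs. The other blocks then add only a constant to the $i$th distance. The random case follows by a union bound. ∎

## III. Measurement Design

The design uses relatively few directions, each carrying many parallel cuts. Its count becomes less accurate as $r$ grows. We space the cuts logarithmically, so that the decoder becomes less sensitive at the same rate.

### A. Parallel cuts

For a large constant $C_0$, set

$$\lambda=\big\lceil C_0(k\log^{3/2}k)^{2/(d+2)}\big\rceil,\qquad M=\lambda^{3/2},\qquad A(t)=\log(1+t_+^2).$$

Divide the domain of each chart into $\lambda^{d-1}$ equal cubes. In each cube, independently, choose a uniform point and its reflection in the center. This is Haber's antithetic sampling [12]. The charts map these points to $U=4d\lambda^{d-1}$ directions.

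For each direction $u$, draw an independent uniform $\zeta_u\in(0,1)$. Use all half-spaces $\langle u,z\rangle>t$ with $0<t\le2k$ and $MA(t)+\zeta_u\in\mathbb Z$. There are $O(UM\log k)$ of them. For $|z|\le k$, their count has mean

$$g(r)=UM\int A(ru_1)\,d\omega(u).$$

### B. Recovery error bound

**Lemma 2 (Concentration).** Some realization satisfies

$$|N(z)-g(|z|)|\le C\lambda^{(d-1)/2}(\log k)^{3/2}/s(z)$$

for all $|z|\le k$, whether or not ties are counted. The constant $C$ does not depend on $C_0$.

*Proof.* Fix $z$ with $0<r\le k$ and consider $v\mapsto A(\langle\psi(v),z\rangle)$. Its gradient is Lipschitz, and its second derivatives are at most $Cr^2/(1+\langle\psi(v),z\rangle^2)$ almost everywhere.

Give a cube the index $j\ge0$ if the minimum of $|\langle\psi(v),z/r\rangle|$ on it lies in $[j/\lambda,(j+1)/\lambda)$. Since $u_1$ has bounded density under $\omega$, each index occurs $O(\lambda^{d-2})$ times. An antithetic pair is unbiased and is exact for affine functions. Its error on a cube of index $j$ is therefore at most

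$$C\min\Big\{\frac{(r/\lambda)^2}{1+(jr/\lambda)^2},\ \log k\Big\}.$$

The squares of these bounds sum over $j$ to $O((r/\lambda)^3)$ if $r\le\lambda$, and to $O(\log^2k)$ otherwise. Their sum over all cubes, multiplied by $M^2$, is thus at most $C\lambda^{d-1}r^2\log^2k$.

Let $N_a(z)=\sum_u\lfloor MA(\langle u,z\rangle)+a+\zeta_u\rfloor$. Given the directions, the $U$ rounding errors are independent, centered and bounded by 1. Two applications of Hoeffding's inequality give

$$|N_a(z)-g(r)-Ua|\le C\lambda^{(d-1)/2}(1+r)\log^{3/2}k$$

with probability at least $1-k^{-10d}$.

Apply this with $a=\pm2Mk^{-5}$ on a $k^{-5}$-net of the ball. Since $A$ is 1-Lipschitz, $N(z)$ lies between the two values of $N_a$ at the nearest net point. The remaining error is $O(UMk^{-5})=O(1)$. ∎

**Theorem 1 (Upper bound).** For $n\ge5$, there is a uniform scheme with accuracy $1/k$ and $O_n(k^\alpha\log^4k)$ measurements.

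*Proof.* Differentiation gives $g'(r)\ge UMr/(d(1+r^2))$. By (2), $|dg/d\log s|\ge UM/d$. Let $F$ be the inverse of the decreasing map $s\mapsto g$. For large $C_0$, Lemma 2 yields

$$\Big|\log\frac{F(N(z))}{s(z)}\Big|\le\frac{C\lambda^{-(d+2)/2}\log^{3/2}k}{s(z)}\le\frac1{10k\,s(z)}.$$

Since $s(z)\ge1/(2k)$ for $|z|\le k$, this implies (3). The number of half-spaces is $O(\lambda^{d+1/2}\log k)$, and $\alpha=(2d+1)/(d+2)$. Apply Lemma 1 and replace $k$ by $2k$. ∎

## IV. Measurement Lower Bound

We regard the measurements as an integer-valued measure on the space of hyperplanes. Accurate decoding forces this measure to be close to its rotational average. An integer cannot closely follow a continuously varying quantity, so the average must be small. It is then too small to separate $k$ levels.

Amplifying a rounding error in this way goes back to Roth [13] and Beck [8]. The correspondence between frequencies and locations used in Section IV-B is familiar from limited-data tomography [14].

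Put $\gamma=(d+2)/(d-1)$, so that $\alpha=1+1/\gamma$, and fix $0<\delta<1/\gamma$. Throughout this section, suppose that for arbitrarily large $k$ some scheme estimates $x_1$ with accuracy $1/k$ and failure probability $k^{-4}$, using

$$m\le kE,\qquad E:=k^{1/\gamma-\delta}.$$

### A. Radial consistency

Let $\pi$ be the rotation-invariant law on $\mathbb R^d$ under which $s(z)$ is uniform on $(0,1)$. Call $z$ *good* if the scheme succeeds on $x=s(z)(1,z)$. By Fubini's theorem, we can fix a realization whose bad set has $\pi$-measure at most $k^{-4}$.

The first Hamming distance is an affine function of a sum

$$S(z)=\sum_j\sigma_j\operatorname{sign}(\langle u_j,z\rangle-t_j),\qquad \sigma_j=\pm1,\quad u_j\in S^{d-1},$$

with at most $m$ terms. After changing the overall sign if necessary, monotonicity gives

$$S(z')\ge S(z)+1\quad\text{for good }z,z'\text{ with }s(z)-s(z')>2/k.\tag{4}$$

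This is the only property of the decoder that we use.

Now let $g(r)$ be the mean of $S$ on the sphere of radius $r$, and put $D(z)=S(z)-g(|z|)$. Define

$$\nu=\sum_j\sigma_j\big(\delta_{(u_j,t_j)}-\delta_{(-u_j,-t_j)}\big),\qquad \mu=\nu-\omega\otimes\tau,$$

where $\tau$ is the $t$-marginal of $\nu$. These measures have total variation at most $4m$. Let $\kappa(a)=\omega\{u_1>a\}$. For almost every $z$ and every $r>0$,

$$D(z)=\mu\{(u,t):\langle u,z\rangle>t\},\qquad g(r)=\int\kappa(t/r)\,d\tau(t).\tag{5}$$

Differentiating gives

$$g'(r)=\frac1r\int\kappa_1(t/r)\,d\tau(t),\qquad \kappa_1(a)=c_d\,a(1-a^2)_+^{(d-3)/2}.\tag{6}$$

In particular, $|g'(r)|\le Cm/r$. Cancellation can make $g'$ much smaller than this, so we also use the local quantity

$$W(B)=1+k^{-1}\max_{1/B\le r\le B}|g'(r)|\le CEB.\tag{7}$$

**Lemma 3 (Consistency).** We have

$$\int_{|z|\le B}D^2\le CE^2B^{d+2}\log k\qquad(B\ge1),\tag{8}$$

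$$\int_{1/B\le|z|\le B}D^2\le CB^{d+4}W(2B)^2\qquad(1\le B\le k^{1/4}).\tag{9}$$

*Proof.* On $|z|\le B$ we have $dz/d\pi\le CB^{d+1}$. Bad points therefore contribute at most $Cm^2k^{-4}B^{d+1}\le CB^{d+1}$.

Let $z$ be good, and set $\Delta=C_1(1+r)^3/(kr)$ with $C_1$ large. Suppose first that $\Delta\le r/2$. By (2), the two bands $2/k<|s(z')-s(z)|\le3/k$ lie at radii within $\Delta$ of $r$. The bad fraction of each band is at most $k^{-3}$. Averaging (4) over each band gives

$$|D(z)|\le1+\Delta\max_{[r/2,\,2r]}|g'|.$$

This proves (9), since $\Delta\le CB^2/k\le r/2$ in that range.

It also gives $|D(z)|\le CE(1+r)^3/r^2$. When $\Delta>r/2$, the same bound follows from $|D|\le2kE$. Integrating the minimum of these two bounds proves (8), because $d\ge4$. ∎

### B. Frequency estimates

Let $R\in[k^\varepsilon,k^c]$, where $c\le1/10$ is small in terms of $d$ and $\varepsilon\in(0,c)$ will be chosen last. From now on, constants may also depend on $\varepsilon$.

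We write $X\lessapprox Y$ if $X\le CR^aY$, where **$a$ depends only on $d$**. Thus $\log k\lessapprox1$. A quantity is *negligible* if it is $O(k^{-K})$ for every $K$. This includes any quantity that is $O(k^CR^{-K})$ for every $K$. Abbreviate $W=W(2R^2)$, so that $W\lessapprox E$.

Fix one chart $\psi$ and identify its patch with $Q$.

**Lemma 4 (Inversion).** Let $\Psi(v,t)$ have Fourier transform $\widetilde\Psi(v,\rho)$ in $t$. Suppose that $\widetilde\Psi$ is smooth, with compact support in $\operatorname{int}Q\times\{P/32\le|\rho|\le32P\}$. Define $G$ on $\mathbb R^d$ by $\widehat G(\rho\psi(v))=-i\rho\widetilde\Psi(v,\rho)$, and $\widehat G=0$ elsewhere. Then

$$2\int\Psi\,d\mu=\int DG.$$

If $BP\ge1$ and $\|\partial_\rho^i\nabla_v^l\widetilde\Psi\|_2\le C_{i,l}ZB^i(BP)^l$ for all $i,l$, then for every $j$,

$$\|(1+|z|/B)^jG\|_2\le C_jZP^{(d+1)/2}.\tag{10}$$

*Proof.* Extend $\Psi$ to the antipodal patch by $\Psi(-u,-t)=-\Psi(u,t)$, and by zero elsewhere. By the Fourier slice theorem, the integral of $G$ over $\langle u,z\rangle=t$ is $-\partial_t\Psi(u,t)$. Its integral over $\langle u,z\rangle>t$ is therefore $\Psi(u,t)$. Integrate against $\mu$, which is also odd, and use (5).

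Plancherel's theorem in polar coordinates gives

$$\||z|^jG\|_2\le C_jP^{(d+1)/2}\sum_{i+l\le j}P^{i-j}\|\partial_\rho^i\nabla_v^l\widetilde\Psi\|_2,$$

which implies (10). ∎

Choose $\chi_1\in C_c^\infty(\operatorname{int}Q)$ equal to 1 on $[1/4,3/4]^{d-1}$. Choose an even $\chi_2\in C_c^\infty(-3,3)$ with values in $[0,1]$, equal to 1 on $[-2,2]$. Put $\chi=\chi_1(v)\chi_2(t/R)$. We view $\mu_0=\chi\mu$ as a measure on $\mathbb R^{d-1}\times\mathbb R$, with frequency variables $(\xi,\rho)$.

**Lemma 5 (Low frequencies).** For $L\ge1$, define $\mu_L$ by $\widehat{\mu_L}=\chi_2(|(\xi,\rho)|/L)\,\widehat{\mu_0}$. Then

$$\sup_t\|\mu_L(\cdot,t)\|_2\lessapprox EL^{(d+2)/2}.$$

*Proof.* Fix $t_0$ and $f\in L^2(\mathbb R^{d-1})$ of norm 1. If $K_L$ is the kernel of the multiplier, then

$$\int\mu_L(v,t_0)f(v)\,dv=\int\Psi\,d\mu,\qquad \Psi=\chi\cdot\big(K_L*(f\otimes\delta_{t_0})\big).$$

The function $\Psi$ is supported in $|t|\le3R$, and $\int\|\partial_t^j\nabla_v^l\Psi(\cdot,t)\|_2\,dt\le C_{j,l}L^{j+l}$. Hence

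$$\|\partial_\rho^i\nabla_v^l\widetilde\Psi(\cdot,\rho)\|_2\le C_{i,l}R^iL^l(1+|\rho|/L)^{-2d}.$$

Split $\Psi$ smoothly into pieces $\Psi_P$ with $|\rho|\asymp P\in2^{\mathbb Z}$. The sum converges uniformly. Lemma 4 applies to each piece with $B=R+L/P$ and $Z=P^{1/2}(1+P/L)^{-2d}$.

By (8) and $|D|\le2kE$, summation over dyadic shells gives

$$\|D\,(1+|z|/B)^{-(d+2)}\|_2\lessapprox EB^{(d+2)/2}\min(1,k/B).$$

Since $BP\le RL(1+P/L)$, Cauchy–Schwarz and (10) yield

$$\Big|\int\Psi_P\,d\mu\Big|\lessapprox EL^{(d+2)/2}\,\frac{\min(1,kP/L)}{1+P/L}.$$

The last factor sums over $P$ to $O(\log k)$. ∎

When $|\xi|$ and $|\rho|$ are comparable, the local quantity $W$ can replace $E$.

**Lemma 6 (Oblique frequencies).** Let $\Omega=\{|\xi|\ge R,\ |\xi|/4\le|\rho|\le4|\xi|\}$. Then

$$\int_\Omega|\widehat{\mu_0}|^2|\xi|^{-(d+1)}\,d\xi\,d\rho\lessapprox W^2.$$

*Proof.* The region $|\xi|\ge k^4$ contributes at most $Cm^2k^{-4}\le C$. The rest consists of $O(\log k)$ pieces $\Omega\cap\{P\le|\xi|\le2P\}$ with $R\le P\le k^4$. By duality, it suffices to show $|\int\chi f\,d\mu|\lessapprox P^{(d+1)/2}W$ whenever $\|f\|_2=1$ and $\widehat f$ is supported in such a piece.

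Obtain $\Psi$ from $\chi f$ by a smooth cutoff in $\rho$ that equals 1 for $P/8\le|\rho|\le16P$ and has the support required in Lemma 4. The change is $O(P^{d/2}(PR)^{-K})$ in the supremum norm for every $K$, so it is negligible. Lemma 4 applies with $Z=1$ and $B=R$. We split $\int DG$ into three regions.

For $|z|>R^2$, (10) gives $\int|G|\le C_jP^{(d+1)/2}R^{d-j}$ for every $j$. This contribution is negligible.

For $|z|<R^{-2}$, write $\widetilde\Psi(v,\rho)=\chi_1(v)f_\rho(v)$. Each $f_\rho$ has spectrum in $|\xi|\ge P$, and $\int\|f_\rho\|_2^2\,d\rho\le C$. Fourier inversion reads

$$G(z)=\text{const}\int\rho|\rho|^{d-1}\int e^{i\rho\langle\psi(v),z\rangle}\chi_1(v)f_\rho(v)\,dv\,d\rho.$$

The $K$th derivatives in $v$ of $e^{i\rho\langle\psi(v),z\rangle}\chi_1(v)$ are $O((P/R)^K)$. By Plancherel's theorem, the inner integral is $O(R^{-K}\|f_\rho\|_2)$. This contribution is also negligible.

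On the remaining shell, use (9) with $B=R^2$, together with $\|G\|_2\le CP^{(d+1)/2}$. ∎

### C. Integrality

A *$\theta$-bump* is a real smooth function $\varphi$, supported in an interval of length $2\theta$ and in $[-R,R]$, with $|\varphi^{(j)}|\le C_j\theta^{-j}$ for all $j\ge0$. In every use below, $C_j$ depends only on $j$ and $d$.

**Lemma 7 (Rounding).** Let $k^{-3}\le\theta\le1/100$. Let $\varphi_I$ be $\theta$-bumps on intervals $I$ with bounded overlap. Apart from $\lessapprox W^2\theta^{d-2}$ exceptional intervals,

$$\Big|\int\varphi_I\,d\tau\Big|\lessapprox E\theta^{-d/2}.$$

*Proof.* **Step 1: integer-valued tests.** Write $v=(v_1,v')$. Fix a smooth probability density $\vartheta$ supported in the unit ball of $\mathbb R^{d-2}$. For a thickness $0<h\le\theta/R$, to be chosen later, put

$$f_I(v',t)=h\varphi_I(t)\vartheta(v'/\theta),\qquad H_I=\mathbf 1[v_1\le f_I]-\mathbf 1[v_1\le0].$$

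Choose, independently and uniformly,

- a dilation $w\in[1,2]$;
- a shear $\beta$ in the unit ball of $\mathbb R^{d-1}$ centered at $(2,0,\dots,0)$;
- an orthogonal matrix $O$;
- a point $p\in[1/3,2/3]^{d-1}$.

With $t_I$ the midpoint of $I$, define

$$\Psi_I(p+Ov,t)=H_I\big((v-\beta(t-t_I))/w,\ t\big).$$

On the support of $\Psi_I$ we have $\chi=1$. Moreover, $\int\Psi_I\,d\nu$ is an integer, whereas

$$\int\Psi_I\,d(\omega\otimes\tau)=w^{d-1}M_I,\qquad M_I=\frac{h\theta^{d-2}}{2d}\int\varphi_I\,d\tau.$$

If $|M_I|\le2^{-d}$, the distance from $w^{d-1}M_I$ to $\mathbb Z$ is at least $|M_I|$. Otherwise, this distance is below $a$ with probability at most $Ca$, for every $a>0$. Consequently,

$$\min(1,M_I^2)\le C\,\mathbb E\Big|\int\Psi_I\,d\mu_0\Big|^2.\tag{11}$$

To bound the right side, we may first convolve $\mu_0$ with a smooth probability density. This preserves the bounds of Lemmas 5 and 6. For almost every $p$, the discontinuities of $\Psi_I$ have $|\mu_0|$-measure zero, so Fatou's lemma removes the smoothing at the end.

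**Step 2: frequencies of the tests.** We have

$$\widehat H_I(\xi,\rho)=\int_0^1\!\!\iint f_I\,e^{-i(a\xi_1f_I+\langle\xi',v'\rangle+\rho t)}\,dv'\,dt\,da.$$

Suppose that $|(\xi',\rho)|\ge|\xi_1|/10$, and rescale $(v',t)$ by $\theta$. The phase becomes $\theta|(\xi',\rho)|$ times the sum of a linear function of unit gradient and a function whose derivatives are $O(1/R)$. Repeated integration by parts gives

$$|\widehat H_I(\xi,\rho)|\le C_K(\theta|(\xi,\rho)|)^{-K}.\tag{12}$$

Also,

$$|\widehat\Psi_I(O\xi,\rho)|=w^{d-1}|\widehat H_I(w\xi,\rho+\langle\beta,\xi\rangle)|.$$

Thus (12) applies unless $|\xi'|<|\xi_1|/10$ and $|\rho+\langle\beta,\xi\rangle|<|\xi_1|/5$. These two inequalities force $|\xi|/4\le|\rho|\le4|\xi|$.

Set $L=R/\theta$. It follows that frequencies outside $\Omega$ of size at least $2L$ make a negligible contribution. Hence

$$\int\Psi_I\,d\mu_0=\int\Psi_I\mu_L+\int\Psi_I\mu_\Omega+\text{negligible},\tag{13}$$

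where $\widehat{\mu_\Omega}=\mathbf 1_\Omega(\widehat{\mu_0}-\widehat{\mu_L})$.

**Step 3: the two main terms.** Apply Minkowski's and Young's inequalities in the variable $p$. By Lemma 5,

$$\Big(\mathbb E\Big|\int\Psi_I\mu_L\Big|^2\Big)^{1/2}\le Ch\theta^{d-1}\sup_t\|\mu_L(\cdot,t)\|_2\lessapprox hE\theta^{(d-4)/2}.\tag{14}$$

For the second term, let $\mathcal F$ denote the Fourier transform in $v$ alone. Plancherel's theorem in $p$ gives

$$\mathbb E_p\Big|\int\Psi_I\mu_\Omega\Big|^2\le C\int\Big|\int_I\mathcal F\mu_\Omega(\xi,t)\,\overline{\mathcal FH_I(wO^T\xi,t)}\,e^{it\langle\beta,O^T\xi\rangle}dt\Big|^2d\xi.$$

The variable $\langle\beta,O^T\xi\rangle$ has density at most $C/|\xi|$. Averaging over $\beta$ and using Plancherel's theorem in $t$ bounds this expression by

$$C\int\!\!\int_I|\xi|^{-1}|\mathcal F\mu_\Omega(\xi,t)|^2\,|\mathcal FH_I(wO^T\xi,t)|^2\,dt\,d\xi.$$

Each slice $H_I(\cdot,t)$ is a signed indicator with perimeter $O(\theta^{d-2})$. Therefore

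$$\|H_I(\cdot+a,t)-H_I(\cdot,t)\|_2^2\le C\theta^{d-2}|a|.$$

Averaging over $|a|\le1/|\xi|$ shows that the Fourier energy of the slice beyond radius $|\xi|$ is at most $C\theta^{d-2}/|\xi|$. The vector $wO^T\xi$ lies in that region and has density at most $C|\xi|^{1-d}$. Hence

$$\mathbb E_{w,O}|\mathcal FH_I(wO^T\xi,t)|^2\le C\theta^{d-2}|\xi|^{-d}.$$

Bounded overlap, Plancherel's theorem in $t$ and Lemma 6 now give

$$\sum_I\mathbb E\Big|\int\Psi_I\mu_\Omega\Big|^2\lessapprox\theta^{d-2}W^2.\tag{15}$$

**Step 4: choice of thickness.** Combining (11) and (13)–(15),

$$\min(1,M_I^2)\le\big(R_1hE\theta^{(d-4)/2}\big)^2+V_I+\text{negligible}.$$

Here $1\le R_1\lessapprox1$ is independent of $h$, and the numbers $V_I\ge0$ satisfy $\sum_IV_I\lessapprox\theta^{d-2}W^2$. Choose

$$q=\min(1,E\theta^{(d-2)/2}),\qquad h=\frac{q\,\theta^{(4-d)/2}}{2RR_1E}\le\frac\theta R.$$

The first and third terms then total at most $q^2/4$.

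Call $I$ exceptional if $V_I>1/2$. There are $\lessapprox\theta^{d-2}W^2$ such intervals. For any other $I$, the right side is less than 1, so it bounds $M_I^2$. Since $W\lessapprox E$, we also have $V_I\lessapprox q^2$. Thus $|M_I|\lessapprox q$, and the definition of $M_I$ gives the claim. ∎

**Proposition 1 (Offset bound).** If $\varphi$ is an $\ell$-bump with $k^{-2}\le\ell\le1$, then

$$\Big|\int\varphi\,d\tau\Big|\lessapprox E\,(W^\gamma+\ell^{-d/2}).$$

*Proof.* Put $\theta_0=\min(\ell,W^{-2/(d-1)})/100$ and $\theta_j=2^{-j}\theta_0$. A smooth partition of unity splits $\varphi$ into $O(\ell/\theta_0)$ bumps of scale $\theta_0$. Apply Lemma 7, add up the exceptional pieces, split their sum at scale $\theta_1$, and continue.

Each piece at stage $j$ is $\varphi$ times one $[0,1]$-valued cutoff of each scale $\theta_0,\dots,\theta_j$. Since $\sum_{i\le j}\theta_i^{-1}\le2\theta_j^{-1}$, Leibniz's rule shows that it is a $\theta_j$-bump with constants independent of the stage.

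For $j\ge1$ there are $\lessapprox W^2\theta_j^{d-2}$ nonzero pieces. As $W\lessapprox k$ and $c$ is small, none remain by the time $\theta_j$ reaches $2k^{-3}$. There are therefore $O(\log k)$ stages, and

$$\Big|\int\varphi\,d\tau\Big|\lessapprox E\ell\theta_0^{-(d+2)/2}+\sum_{j\ge1}EW^2\theta_j^{(d-4)/2}.$$

The first term is at most $CE(W^\gamma+\ell^{-d/2})$. Since $d\ge4$, each other term is at most $EW^{2-(d-4)/(d-1)}=EW^\gamma$. ∎

### D. Amount of measurements

**Theorem 2 (Lower bound).** Let $n\ge5$ and $\delta>0$. For all $k\ge k_0(n,\delta)$, every scheme with accuracy $1/k$ and failure probability at most $k^{-4}$ has $m>k^{\alpha-\delta}$. This holds even if only $x_1$ is to be estimated.

*Proof.* We may assume $\delta<1/\gamma$, and we continue under the supposition made at the start of this section.

We first bound $W$. Split $\kappa_1$ smoothly according to the dyadic distance $\ell\in[k^{-2/d},1]$ from $\pm1$. Each piece is $\ell^{(d-3)/2}$ times a sum of $O(1)$ bumps of scale $\ell$, supported in $[-1,1]$. The remainder is uniformly $O(k^{-(d-3)/d})$.

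For $1/R\le r\le R$, dilation by $r$ turns each of these bumps into a sum of $O(R^2)$ bumps of scale $\ell/R$. By (6) and Proposition 1,

$$|g'(r)|\lessapprox\sum_\ell\ell^{(d-3)/2}E(W^\gamma+\ell^{-d/2})+mk^{-(d-3)/d}\lessapprox EW^\gamma+Ek^{3/d}.$$

Put $b=6/(d(d+2))$. We have $W^\gamma\lessapprox E^{\gamma-1}W$, $E^\gamma\le k^{1-\delta}$ and $Ek^{3/d-1}\le k^b$. Since $2R^2\le R^3$, it follows that

$$W(R)\le CR^a\big(k^{-\delta}W(R^3)+k^b\big).\tag{16}$$

Starting from $R=k^{3\varepsilon}$, iterate (16) $J=\lceil1/\delta\rceil$ times. This is permitted if $3^J\varepsilon\le c$. Bound the last term by (7), using $E\le k$. We obtain

$$W(k^{3\varepsilon})\le Ck^{b+a'\varepsilon},\tag{17}$$

where $a'$ depends only on $d$ and $\delta$.

Now let $r_0$ be a random variable with a fixed smooth density supported in $[1,2]$, and put

$$\varphi(t)=\mathbb E\big[\kappa(t/(r_0+2))-\kappa(t/r_0)\big].$$

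This function vanishes for $|t|\ge4$. It is smooth near 0 because $\kappa$ is. It is smooth elsewhere because a change of variables moves $t$ into the density of $r_0$. Thus $\varphi$ is a sum of $O(1)$ bumps of scale 1.

By (5), $\int\varphi\,d\tau$ is an average of $S(z')-S(z)$ over $1\le|z|\le2$ and $3\le|z'|\le4$. For such points, $s(z)-s(z')>0.13$. Every band of length $1/k$ in $s$ contains good points, so chaining (4) gives $S(z')-S(z)\ge k/30$ for good pairs. Bad points change the average by $O(mk^{-4})$.

Proposition 1 with $R=k^\varepsilon$, together with (17), gives

$$\frac k{40}\le\int\varphi\,d\tau\lessapprox EW^\gamma,\qquad\text{hence}\qquad k\le Ck^{1/\gamma+b\gamma-\delta+a''\varepsilon},$$

where $a''$ depends only on $d$ and $\delta$. Finally,

$$\frac1\gamma+b\gamma=1-\frac3{d+2}+\frac6{d(d-1)}\le1\qquad(d\ge4).$$

Choosing $a''\varepsilon<\delta/2$ gives a contradiction for large $k$. ∎

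**Corollary 1 (High dimensions).** For every $\delta>0$ there is $k_0(\delta)$ with the following property. If $k\ge k_0(\delta)$ and $n\ge\max(5,3/\delta)$, every scheme with accuracy $1/k$ and failure probability at most $k^{-4}$ has $m\ge k^{2-\delta}$.

*Proof.* Restrict to signals supported on the first $n_0=\lceil\max(5,3/\delta)\rceil$ coordinates. Since $3/(n_0+1)<\delta$, Theorem 2 in dimension $n_0$ applies. ∎

**Remark.** For uniform schemes in which no two rows are proportional, Theorem 2 holds for arbitrary functions $f_i$. Indeed, the distance then changes by one across each hyperplane. Its values at generic points of $\{s>s_2\}$ form a run of consecutive integers, and so do its values on $\{s<s_1\}$. These runs are disjoint when $s_2-s_1\ge2/k$. Their order does not depend on $s_1,s_2$, as one sees by comparing a point near the origin with a distant point. This gives (4) outside a null set.

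## V. Relaxed Decoders

Both examples below use $|z|^2=\sum_lz_l^2$, a standard device for representing radial functions by networks; see, for example, [15]. Their exponent 1 is optimal, because $m$ rows produce only $O(m)$ sign patterns on a great circle.

### A. Weighted distances

**Proposition 2 (Weights).** If the bits in each distance in (1) may carry nonnegative weights, there is a uniform scheme with accuracy $1/k$ and $O(n^2k\log n)$ rows. The implied constant is absolute.

*Proof.* Put $\epsilon=1/(8k)$, $a_0=0$ and

$$a_{j+1}=a_j+\epsilon\,(1/d+a_j+a_j^{3/2}),$$

stopping when $a_j>k^2$. Reaching 1 takes $O(k\log n)$ steps. Doubling from $a\ge1$ takes $O(1+k/\sqrt a)$ steps. There are thus $O(k\log n)$ levels.

Give weight $a_j-a_{j-1}$ to each half-space $\pm z_l>\sqrt{a_j}$. For $r\le k$, the weighted count satisfies

$$0\le r^2-N(z)\le\epsilon(1+r^2+r^3)\le2\epsilon s^{-3}.$$

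Since $2\epsilon/s\le1/2$, the function $F(N)=(1+N)^{-1/2}$ has error at most $2\epsilon$. Repeat the proof of Lemma 1. Use a single row $(1,0,\dots,0)$ whose weight exceeds the total of the others, and give weight zero to the other blocks. ∎

### B. Fixed confidence

Typical half-plane discrepancy can be much smaller than its worst case [16]. A similar gap occurs here.

**Proposition 3 (Fixed failure probability).** For fixed $n$ and $\eta>0$, there is an unweighted scheme with accuracy $1/k$, failure probability $\eta$ and $O_{n,\eta}(k\log^2k)$ rows.

*Proof.* Choose a uniformly random rotation $O$ and an independent uniform $\zeta\in[0,1]$. For a constant $\Lambda\ge2$, put $r_j=\Lambda^{j+\zeta}$ for $0\le j\le J=\lceil\log_\Lambda k\rceil$. Let $M=\lceil\Lambda^2d(J+1)k\rceil$. Up to ties, which have probability zero,

$$N(z)=\sum_{j=0}^J\sum_{l=1}^d\Big\lfloor M\min\big\{(Oz)_l^2/r_j^2,\,1\big\}\Big\rfloor$$

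is a count of $2dM(J+1)$ half-spaces.

Fix $z$ with $r\le k$. Choose $a>0$ small and then $\Lambda$ large, in terms of $n$ and $\eta$ only. With probability at least $1-\eta/n$, every $|(Oz)_l|$ is at least $ar$ and no $r_j$ lies in $[ar,r]$. In that event, $N(z)$ is within $d(J+1)$ of the increasing function

$$g(r)=M\sum_j\Big(d\,\mathbf 1[r_j<r]+(r/r_j)^2\,\mathbf 1[r_j\ge r]\Big).$$

The least $r_j\ge r$ is at most $\Lambda\max(1,r)$. By (2), $|dg/ds|\ge2M/\Lambda^2$ between the jumps. The generalized inverse $F$ of $s\mapsto g$ is therefore $\Lambda^2/(2M)$-Lipschitz, which gives (3). Apply Lemma 1. ∎

## VI. Conclusion

For fixed $n\ge5$ and failure probability at most $k^{-4}$, decoding each coordinate by a monotone function of one Hamming distance costs $k^{2-3/(n+1)+o(1)}$ sign measurements. Designing the matrix and the quantizer together lowers the exponent of HCS, but the gain vanishes as the dimension grows. Weights or a fixed failure probability remove the obstruction.

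The results leave open the factor $k^{o(1)}$, the dependence of the constants on $n$, and failure probabilities between $k^{-4}$ and a constant. They also do not cover dimensions $n\le4$, or non-monotone decoders beyond the case in the Remark.
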